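# Minimax Rates for Tracking Separated Targets on a Line when the Association Depends on Past Measurements

Claude

*Autonomous unpublished manuscript*

**Abstract.** The joint probabilistic data association-feedback particle filter is derived for a model in which a jump Markov process, independent of the noise, assigns targets to white-noise channels. This paper determines the cost of letting the jumps depend on past measurements in an unknown way.

For $n\ge2$ stationary, separated targets in a bounded interval, observed for time $T$ with a bounded mean switching rate, the minimax position error has exact order $T^{-1/2^n}$. The order is $T^{-1/2}$ for the Markov model, and $T^{-1/(n+1)}$ for an unknown association that is independent of the noise. The slowest of these rates appears even when every jump rate stays within an arbitrarily small fixed percentage of its Markov value. It is attained by an explicit cascade of feedback loops. Matching bounds are also proved for separated targets of bounded speed.

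## I. INTRODUCTION

A tracker that follows several targets must work without knowing which measurement came from which target [1]. Yang, Huang and Mehta [14] gave a continuous-time formulation of this problem, and used it to derive the joint probabilistic data association-feedback particle filter (JPDA-FPF); see also [15]. Their observation model has two parts:

(i) a fixed set of *channels*, each corrupted by white noise, and

(ii) an *association process*, which jumps between assignments of targets to channels.

The association process is Markov, and its filter treats it as independent of the measurement noise. However, a front end that routes returns to channels by gating or sorting has already seen some of that noise. It is therefore natural to ask how accurately the targets can be located when the association reacts to past measurements.

For an independent Markov association, the question belongs to the theory of hidden Markov models. Under regularity conditions, parameters of such models can be estimated at the rate $T^{-1/2}$; cf. [4], [7]. The robustness of the Wonham filter to errors in the model parameters has also been studied; cf. [5] and references therein. These results do not give the best attainable accuracy under an unknown feedback law.

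Another approach avoids the association by using symmetric functions of the measurements. It goes back to Kamen [6]. For independent samples transformed by an unknown group element, Bandeira, Rigollet and Weed [3] showed that invariant moments govern the optimal rates. In that setting, the group element does not see the noise.

The closest work on noise-dependent switching concerns a question of Yor: can predictable sign changes hide the drift of a Brownian motion? Rásonyi, Schachermayer and Warnung [12] hid a nearly constant drift by feeding back the observer's own posterior, and a constant drift was hidden in [11]. This use of the posterior is borrowed here. In the present problem the switching rate is bounded, and the issue is how well the positions can then be hidden.

In this paper, the minimax error is determined up to constant factors. For $n\ge2$ stationary, separated targets in a bounded interval, and a fixed bound on the mean switching rate, the results are as follows.

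| Association process | Minimax error | Time to reach error $\varepsilon$ |
|---|---|---|
| Markov, known rate | $T^{-1/2}$ | $\varepsilon^{-2}$ |
| Unknown, independent of the noise | $T^{-1/(n+1)}$ | $\varepsilon^{-(n+1)}$ |
| Unknown, dependent on past measurements | $T^{-1/2^n}$ | $\varepsilon^{-2^n}$ |

The last line is the main result. The positions can still be estimated consistently, but each additional target doubles the exponent of the required observation time. An arbitrarily small fixed amount of feedback in the jump rates is enough to force this. The lower bound applies to every algorithm, including the JPDA-FPF.

The paper is organized as follows. Sec. II gives the cascade filter and the lower bound for a general association model, and applies them to one target in clutter. Sec. III treats multiple targets. Proofs of the theorems appear in the Appendix. As in [14], each target produces a scalar measurement.

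## II. FILTERING WITH MEASUREMENT-DEPENDENT ASSOCIATION

### A. Problem Statement, Assumptions and Notation

The notation is as follows:

(i) The observation is $Z_t\in\mathbb R^M$, with $Z_0=0$ and history $\mathcal Z_t$.

(ii) The association $A_t$ is right-continuous and takes values in a set $\mathcal A$ of $K\ge2$ elements. Its number of jumps in $(t_1,t_2]$ is $N(t_1,t_2]$.

(iii) The noise-free measurement under association $a$ is $v_a(t)\in\mathbb R^M$. It is deterministic, bounded and unknown.

(iv) The letter $C$ denotes positive constants that depend only on the fixed model data. The symbol $\asymp$ means equality up to such constants.

The observation model is
$$
dZ_t=v_{A_t}(t)\,dt+dW_t, \tag{1}
$$
where $W$ is a standard Wiener process. Fix $c>0$ and $\rho\in(0,1)$. Four classes of association processes are considered:

(i) *Causal*, $\mathcal C$. The process $A$ is adapted to a filtration in which $W$ is a Wiener process, and $\mathsf E N(t_1,t_2]\le c(t_2-t_1)$ for all $t_1<t_2$.

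(ii) *Independent*, $\mathcal I$. The same bound on the jumps holds, and $A$ is independent of $W$.

(iii) *Markov*, $\mathcal M$. The process starts from the uniform law and is redrawn uniformly at each tick of a Poisson clock of rate $c$, independently of $W$. Up to a rescaling of $c$, this is the model of [14].

(iv) *Nearly Markov*, $\mathcal M_\rho$. The clock is the same, but a draw at time $t$ gives $a$ with probability $(1+w_a(t))/K$. The process $w$ is continuous and $\mathcal Z_t$-adapted, with
$$
\sum_a w_a(t)=0,\qquad |w_a(t)|\le\rho .
$$
The initial law satisfies $|K\,\mathsf P(A_0=a)-1|\le\rho$. The clock, $A_0$, $W$ and the random numbers used for the draws are mutually independent.

Thus $\mathcal M\subset\mathcal I\cap\mathcal M_\rho$ and $\mathcal I\cup\mathcal M_\rho\subset\mathcal C$. The *minimax error* over a class is the smallest worst-case expected error of a $\mathcal Z_T$-measurable estimator. The worst case is taken jointly over the target positions and the association process.

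### B. Cascade Feedback Filter

Consider one channel, $dZ_t=f_t\,dt+dW_t$. The aim is to estimate the time averages of $f,f^2,\dots,f^n$. For $T\ge1$, set
$$
\eta=T^{-1/2^n},\qquad \lambda_j=\eta^{2^{j-1}},\qquad \Lambda_j=\lambda_1\cdots\lambda_j=\eta^{2^j-1},\qquad \Lambda_0=1 .
$$
The filter has $n-1$ stages, each a gain times an innovation error. With $G^0\equiv1$ and $\psi^j_0=0$, stage $j$ is
$$
d\psi^j_t=\frac1{\lambda_j}\Big[G^{j-1}_t\,dZ_t-\frac1{\lambda_j}G^j_t\,dt\Big],
\qquad
G^j_t=\frac{\psi^j_t}{\big(1-(\psi^j_t)^2\big)^2}. \tag{2}
$$
The outputs are the Itô integrals
$$
\hat p_k=\frac1{T\Lambda_{k-1}}\int_0^T G^{k-1}_t\,dZ_t,\qquad k=1,\dots,n. \tag{3}
$$

The next theorem is proved in Appendix A.

**Theorem 1.** *Let $f$ be right-continuous and adapted to a filtration in which $W$ is a Wiener process. Suppose that $|f|\le L$ and that the expected total variation of $f$ on $[0,T]$ is at most $LT$. Then (2) has a unique solution on $[0,T]$, it satisfies $|\psi^j_t|<1$, and*
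$$
\mathsf E\Big|\hat p_k-\frac1T\int_0^T f_t^k\,dt\Big|\le C\,T^{-1/2^n},\qquad k=1,\dots,n,
$$
*where $C$ depends only on $n$ and $L$.*

**Remark 1.** A causal association can time its jumps to coincide with large values of the filter state. The singular feedback in (2) keeps the state bounded, so the effect of a jump is bounded however it is timed.

### C. Lower Bound

Let $s\mapsto u_a(s)\in\mathbb R^M$, $a\in\mathcal A$, be $C^1$ curves defined near $s=0$, with the points $u_a(0)$ distinct. Write $V_s=\{u_a(s):a\in\mathcal A\}$. The following condition expresses that polynomial equations of low degree do not detect $s$.

**(H$_k$)** For all small $|s|$, every polynomial of degree less than $k$ that vanishes on $V_0$ also vanishes on $V_s$.

The next theorem is proved in Appendix B. Relative entropy is denoted by $\mathrm{KL}$.

**Theorem 2.** *Assume (H$_k$) for some $k\ge2$. There are $\varepsilon_0\in(0,1)$ and $C$, depending only on the curves, $k$, $c$ and $\rho$, with the following property.*

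*Let $0<\varepsilon\le\varepsilon_0$, $0<S\le T$ and $S\varepsilon^{2^k}\le1$. Let $s:[0,T]\to[0,\varepsilon]$ be $\varepsilon_0$-Lipschitz and vanish on $[0,T-S)$. Let $\mathsf P$ be the law of $Z$ on $[0,T]$ for $v_a(t)=u_a(0)$ and the Markov association. Then there is an association in $\mathcal M_\rho$ such that the law $\mathsf P'$ of $Z$ for $v_a(t)=u_a(s(t))$ satisfies*
$$
\mathrm{KL}(\mathsf P\,\|\,\mathsf P')\le C\,S\,\varepsilon^{2^k}. \tag{4}
$$

The theorem is used with Le Cam's two-point inequality [13, Ch. 2]. If the laws under parameters $x$ and $x'$ have relative entropy at most $1/2$ in either direction, then every estimator satisfies
$$
\max\big(\mathsf E|\hat x-x|,\ \mathsf E'|\hat x-x'|\big)\ge|x-x'|/4. \tag{5}
$$

**Remark 2.** An informal account of (4) can be given for one channel with drift $\pm\theta$. Under the Markov model, the posterior mean of the drift obeys
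$$
d\hat v=-c\,\hat v\,dt+(\theta^2-\hat v^2)(dZ-\hat v\,dt).
$$
Changing $\theta$ by $\varepsilon$ changes the gain by order $\varepsilon$. A bias in the jump rates acts as a bounded control on this equation. Against noise of amplitude $\varepsilon$, such a control holds the two posterior means within order $\varepsilon^2$ of each other. Relative entropy then accumulates at a rate of order $\varepsilon^4$.

In general, the gain for a posterior moment of degree $j$ involves moments of degree $j+1$, so the mismatch is squared once for each degree. The same doubling of exponents is familiar from iterated uses of Norris's lemma [10].

### D. Example: Single Target in Clutter

Consider the clutter model of [14] with a stationary target. Here $\mathcal A=\{0,\dots,M\}$, $v_0=0$, and $v_m=x\mathbf 1_m$, where $\mathbf 1_m$ is the $m$th unit vector.

**Corollary 1.** *Let $x$ range over $[x_-,x_+]$, where $0<x_-<x_+$. For $T\ge1$, the minimax error over $\mathcal M_\rho$ is of exact order $T^{-1/4}$.*

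*Proof.* Take $u_0=0$ and $u_m(s)=(x_-+s)\mathbf 1_m$. No nonzero affine function vanishes on $V_0$, so (H$_2$) holds. The lower bound follows from (4) and (5), with $S=T$ and $s\equiv\varepsilon=\kappa T^{-1/4}$ for a small constant $\kappa$.

For the upper bound, let $D$ be the fraction of $[0,T]$ on which $A_t\ne0$. Apply Theorem 1 with $n=2$, and sum the outputs over the channels. Then
$$
\Delta:=|\hat p_2-x^2D|+x_+|\hat p_1-xD|
$$
has mean at most $CT^{-1/4}$. For every $y\in[x_-,x_+]$, the quantity $\hat p_2-y\hat p_1$ is within $\Delta$ of $xD(x-y)$. A minimizer $\hat x$ of its absolute value therefore satisfies $xD|\hat x-x|\le2\Delta$.

It remains to bound $D$ from below. Let $\alpha_t\ge(1-\rho)/2$ be the probability that a draw at time $t$ is nonzero. The process
$$
1_{[A_t\ne0]}-1_{[A_0\ne0]}-c\int_0^t\big(\alpha_r-1_{[A_r\ne0]}\big)\,dr
$$
is a martingale with variance at most $ct$. Chebyshev's inequality gives $\mathsf P(D<(1-\rho)/4)\le C/T$, and the upper bound follows. ∎

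## III. MULTIPLE TARGET TRACKING

### A. Problem Statement

There are $n\ge2$ targets and $M=n$ channels. The assumptions are:

(i) The ordered positions $x(t)$ lie in a fixed compact set $\Theta\subset\{x\in\mathbb R^n:x_1<\dots<x_n\}$ with nonempty interior. In particular, the targets stay separated.

(ii) The path $x(\cdot)$ is deterministic and $\nu$-Lipschitz, with $\nu\in[0,1]$ known. The case $\nu=0$ is that of stationary targets.

(iii) The set $\mathcal A$ consists of the $n!$ permutations. With $\Psi(a)$ the permutation matrix of $a$,
$$
dZ_t=\Psi(A_t)\,x(t)\,dt+dW_t. \tag{6}
$$

For a nonlinear sensor function $h$, the entries of $x$ stand for the values of $h$ at the targets. The minimax error over a class $\mathcal K$ is
$$
\mathcal R(\mathcal K;T,\nu)=\inf_{\hat x}\ \sup_{x(\cdot),\ A\in\mathcal K}\ \mathsf E\,|\hat x-x(T)| .
$$

**Remark 3.** For a causal association, $\int\Psi(A_t)^{T}dW_t$ is again a Wiener process, by Lévy's characterization. Hence (6) also describes a sensor that first adds noise to each target and then shuffles the noisy measurements.

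### B. Measurement-Dependent Association

The power sums $p_k(x)=\sum_i x_i^k$ do not depend on the association, which is the observation behind [6]. The estimator has three steps:

(i) Run (2)–(3) on each channel over the window $[T-S,T]$, with $S$ in place of $T$, where
$$
S=\min\big(T,\ \nu^{-2^n/(2^n+1)}\big)\qquad(S=T\text{ if }\nu=0). \tag{7}
$$

(ii) Sum the outputs over the channels to obtain $\hat p\in\mathbb R^n$.

(iii) Let $\hat x$ be a measurable minimizer of $|p(y)-\hat p|$ over $y\in\Theta$, where $p=(p_1,\dots,p_n)$.

The following is the main result. Its proof appears in Appendix C.

**Theorem 3.** *Fix $n\ge2$, $\Theta$, $c>0$ and $\rho\in(0,1)$. For all $T\ge1$ and $\nu\in[0,1]$,*
$$
\mathcal R(\mathcal M_\rho;T,\nu)\ \asymp\ \mathcal R(\mathcal C;T,\nu)\ \asymp\ T^{-1/2^n}+\nu^{1/(2^n+1)} .
$$
*The estimator above attains this order over $\mathcal C$.*

The estimator uses $n(n-1)$ scalar feedback loops. It computes no association probabilities and does not need to know $c$.

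### C. Comparison with Independent Association

The slow rate in Theorem 3 is caused by the dependence on the noise. Ignorance of the law of the association costs less, as the next theorem shows. Its proof appears in Appendix D.

**Theorem 4.** *Fix $n\ge2$, $\Theta$ and $c>0$. For stationary targets and $T\ge1$,*
$$
\mathcal R(\mathcal M;T,0)\asymp T^{-1/2},\qquad \mathcal R(\mathcal I;T,0)\asymp T^{-1/(n+1)} .
$$

The first statement is the usual parametric rate and is included for comparison. The second adapts the moment-matching method of [8], [3] to a constraint on the switching rate.

**Example 1.** For four stationary targets, error $\varepsilon$ requires time of order $\varepsilon^{-2}$ over $\mathcal M$, $\varepsilon^{-5}$ over $\mathcal I$, and $\varepsilon^{-16}$ over $\mathcal M_\rho$. The last statement holds even for $\rho=0.01$.

**Remark 4.** These are worst-case results, and the constants are not uniform in $n$, $\Theta$, $c$ or $\rho$. In particular, a small $\rho$ weakens the constant in the lower bound, although it leaves the exponent unchanged. Crossing targets and targets driven by process noise are not covered.

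## APPENDIX

### A. Proof of Theorem 1

**Moment bounds.** The first step is to show, by induction on $j$, that stage $j$ is well defined and that
$$
\mathsf E\int_0^T|G^j_t|^p\,dt\le C_p\,T\qquad\text{for every }p\ge1, \tag{8}
$$
with $C_p$ depending only on $p$, $n$ and $L$. This is clear for $j=0$.

For $j\ge1$, write $G=G^{j-1}$, $\psi=\psi^j$ and $\lambda=\lambda_j\le1$. The drift in (2) is locally Lipschitz in $\psi$, so a unique solution exists until $|\psi|$ approaches $1$. Put $y=(1-\psi^2)^{-1}\ge1$ and $\Phi(\psi)=y^p$. Then
$$
\Phi'=2p\,\psi\,y^{p+1},\qquad 0\le\Phi''\le Cy^{p+2},\qquad G^j\Phi'=2p\,(y^{p+3}-y^{p+2}).
$$
By Itô's formula and Young's inequality, the drift of $\lambda^2\Phi(\psi)$ is
$$
\begin{aligned}
\lambda Gf\Phi'+\tfrac12G^2\Phi''-G^j\Phi'
&\le C(1+G^2)\,y^{p+2}-2p\,y^{p+3}\\
&\le C(1+G^2)^{p+3}-y^{p+3}.
\end{aligned}
$$
Let $\sigma_R$ be the minimum of $T$ and the first time $y$ reaches $R$. The induction hypothesis and $T\ge1$ give
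$$
\lambda^2\,\mathsf E\,y_{\sigma_R}^p+\mathsf E\int_0^{\sigma_R}y^{p+3}\,dt\le CT,
$$
uniformly in $R$. Let $R\to\infty$. The first term shows that $y$ stays finite on $[0,T]$ almost surely. The second gives (8), because $|G^j|\le y^2$ and $p$ is arbitrary.

**Error recursion.** Fix $k\le n$. For $0\le j\le k-1$, define
$$
Q_j=\frac1{T\Lambda_j}\int_0^Tf^{k-1-j}G^j\,dZ,\qquad
R_j=\frac1{T\Lambda_j}\int_0^Tf^{k-1-j}G^j\,dW .
$$
Then $Q_{k-1}=\hat p_k$ and $Q_0=R_0+T^{-1}\int_0^Tf^k\,dt$. Equation (2) can be written as
$$
G^j\,dt=\lambda_jG^{j-1}\,dZ-\lambda_j^2\,d\psi^j .
$$
Since $\lambda_j^2/\Lambda_j=\eta$, it follows that for $j\ge1$,
$$
Q_j=R_j+\frac1{T\Lambda_j}\int_0^Tf^{k-j}G^j\,dt
=R_j+Q_{j-1}-\frac\eta T\int_0^Tf^{k-j}\,d\psi^j. \tag{9}
$$

By the Itô isometry and (8),
$$
\mathsf E|R_j|\le\frac C{\Lambda_j\sqrt T}\le\frac C{\Lambda_{n-1}\sqrt T}=C\eta .
$$
The process $f^{k-j}$ has finite variation and $\psi^j$ is continuous, so
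$$
\int_0^Tf^{k-j}\,d\psi^j=f_T^{k-j}\psi^j_T-\int_0^T\psi^j\,d(f^{k-j}).
$$
Because $|\psi^j|<1$, this has expected absolute value at most $CT$. Summing (9) over $j$ proves the theorem. ∎

### B. Proof of Theorem 2

Two standard results of filtering theory are used [9, Chs. 7–8]. Let $dZ=f\,dt+dW$ with $f$ bounded and adapted, and let a hat denote conditional expectation given $\mathcal Z_t$.

**(F1)** The innovation $Z-\int\hat f\,dt$ is a $\mathcal Z_t$-Wiener process. The law of $Z$ on $[0,T]$ is equivalent to Wiener measure, with density $\exp(\int\hat f\cdot dZ-\frac12\int|\hat f|^2dt)$.

**(F2)** If $Y$ and $H$ are bounded and adapted, and $Y-\int H\,dt$ is a martingale orthogonal to $W$, then
$$
d\hat Y=\hat H\,dt+(\widehat{Yf}-\hat Y\hat f)\cdot(dZ-\hat f\,dt).
$$

**Polynomial coordinates.** Every function on $V_0$ is the restriction of a polynomial. Choose polynomials $F_0=1,F_1,\dots,F_{K-1}$, of degrees $0=d_0<d_1\le d_2\le\cdots$, as follows. For each $j$, the $F_i$ with $d_i\le j$ restrict to a basis of the functions on $V_0$ given by polynomials of degree at most $j$.

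The matrix $B(s)=[F_i(u_a(s))]_{i,a}$ is invertible at $s=0$. It therefore has a bounded inverse for small $|s|$. Its first row consists of ones.

For probability vectors $\pi,\pi'$ on $\mathcal A$ and a polynomial $F(z)$, put
$$
\langle F\rangle=\sum_a\pi_aF(u_a(0)),\qquad \langle F\rangle'=\sum_a\pi'_aF(u_a(s)).
$$
Define $\hat v=\langle z\rangle$, $\hat v'=\langle z\rangle'$, and
$$
e_i=\langle F_i\rangle'-\langle F_i\rangle,\qquad e=(e_1,\dots,e_{K-1}),\qquad \mathcal E_j=\sum_{1\le d_i\le j}|e_i| .
$$

A polynomial $F$ of degree at most $j$ is a combination of the $F_i$ with $d_i\le j$, plus a polynomial of degree at most $j$ that vanishes on $V_0$. The latter is $O(|s|)$ on $V_s$. If $j<k$, it is zero there by (H$_k$). Hence, with constants depending on $F$,
$$
|\langle F\rangle'-\langle F\rangle|\le
\begin{cases}
C(|e|+|s|) & \text{always},\\[2pt]
C\,\mathcal E_j & \text{if }\deg F\le j<k.
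\end{cases} \tag{10}
$$

**Construction of the association.** With $s=s(t)$, consider the pair of Wonham equations
$$
d\pi_a=c\Big(\frac1K-\pi_a\Big)dt+\pi_a\big(u_a(0)-\hat v\big)\cdot(dZ-\hat v\,dt), \tag{11}
$$
$$
d\pi'_a=c\Big(\frac{1+w_a}K-\pi'_a\Big)dt+\pi'_a\big(u_a(s)-\hat v'\big)\cdot(dZ-\hat v'\,dt). \tag{12}
$$
They are coupled by the feedback law
$$
w=\frac Kc\,B(s)^{-1}(0,U_1,\dots,U_{K-1})^T,\qquad
U_i=-\gamma\,\mathrm{sat}(e_i/b),\qquad b=\varepsilon^{2^{k-1}},
$$
where $\mathrm{sat}$ is the projection onto $[-1,1]$. The first row of $B$ gives $\sum_aw_a=0$. Fix $\gamma>0$ so small that $|w_a|\le\rho$.

Take $\pi(0)$ uniform and $\pi'(0)=B(s(0))^{-1}B(0)\pi(0)$, so that $e(0)=0$. The vector $\pi'(0)$ sums to one and is within $C\varepsilon$ of uniform. It is an admissible initial law when $\varepsilon_0$ is small.

Cut off the coefficients of each equation outside a neighborhood of its simplex. The system then has bounded Lipschitz coefficients, and defines $\pi,\pi',w$ as continuous causal functionals of $Z$. Draw $A_0$ from $\pi'(0)$, solve the system together with (1) between ticks of the clock, and use $w$ for the draws. With $v_a(t)=u_a(s(t))$, this defines an association in $\mathcal M_\rho$ and the law $\mathsf P'$.

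In this model,
$$
1_{[A_t=a]}-c\int_0^t\Big(\frac{1+w_a(r)}K-1_{[A_r=a]}\Big)dr
$$
is a pure jump martingale. By (F2), the conditional law of $A_t$ solves (12) with the same process $w$. By pathwise uniqueness, it equals $\pi'$. In the same way, $\pi$ is the conditional law in the Markov model.

The laws $\mathsf P$ and $\mathsf P'$ are equivalent by (F1). So $\pi$ and $\pi'$ stay in the simplex under both, and the cutoff is never active. Also by (F1),
$$
\mathrm{KL}(\mathsf P\,\|\,\mathsf P')=\tfrac12\,\mathsf E\int_0^T|\hat v'-\hat v|^2\,dt. \tag{13}
$$
Here and below, expectations are under $\mathsf P$.

If $S<T$, uniqueness gives $\pi'=\pi$ and $w=0$ on $[0,T-S]$. That interval contributes nothing to (13). Shift the time origin to $T-S$, so that the horizon is $S$ and $e(0)=0$.

**Evolution of the mismatch.** Let $dI=dZ-\hat v\,dt$, and put
$$
\Gamma_i=\langle zF_i\rangle-\hat v\langle F_i\rangle,\qquad
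\Gamma_i'=\langle zF_i\rangle'-\hat v'\langle F_i\rangle',\qquad g_i=\Gamma_i'-\Gamma_i .
$$
Equations (11)–(12) give
$$
de_i=(U_i+\beta_i)\,dt+g_i\cdot dI,
$$
where
$$
\beta_i=\frac cK\sum_a\big[F_i(u_a(s))-F_i(u_a(0))\big]-c\,e_i+\Gamma_i'\cdot(\hat v-\hat v')+\dot s\sum_a\pi'_a\frac{d}{ds}F_i(u_a(s)).
$$
Applying (10) to the polynomials $z$, $F_i$ and $zF_i$ yields
$$
|\beta_i|\le C(|e|+\varepsilon_0),\qquad |g_i|\le C(|e|+\varepsilon), \tag{14}
$$
$$
|g_i|\le C\,\mathcal E_{j+1}\quad\text{if }d_i\le j\le k-2. \tag{15}
$$

Let $\tau$ be the minimum of $S$ and the first time $|e|$ reaches $\delta$. For small constants $\delta$ and $\varepsilon_0$, (14) gives $|\beta_i|\le\gamma/2$ on $[0,\tau]$.

Let $2\le r\le2^k$. Considering $|e_i|\ge b$ and $|e_i|<b$ separately shows that, on $[0,\tau]$,
$$
|e_i|^r\,\mathrm{sgn}(e_i)\,(U_i+\beta_i)\le-\tfrac\gamma2|e_i|^r+\gamma b^r .
$$
Young's inequality gives $\frac r2|e_i|^{r-1}|g_i|^2\le\frac\gamma4|e_i|^r+C|g_i|^{2r}$. Itô's formula for $|e_i|^{r+1}$ now yields
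$$
\mathsf E|e_i(\tau)|^{r+1}+\mathsf E\int_0^\tau|e_i|^r\,dt\le C\,\mathsf E\int_0^\tau\big(b^r+|g_i|^{2r}\big)\,dt, \tag{16}
$$
with $C$ independent of $\delta$.

**Descent in the degree.** First take $r=2^k$. On $[0,\tau]$, (14) gives $|g_i|^{2r}\le C(\delta^r|e|^r+\varepsilon^{2r})$. Also $b\le\varepsilon^2$. Sum (16) over $i$, and fix $\delta$ small enough to absorb the term $\delta^r|e|^r$ into the left side. This gives
$$
\mathsf E|e(\tau)|^{2^k+1}+\mathsf E\int_0^\tau|e|^{2^k}dt\le CS\varepsilon^{2^{k+1}}. \tag{17}
$$

Next, for $j=k-1,\dots,1$,
$$
\mathsf E\int_0^\tau\mathcal E_j^{\,2^{j+1}}dt\le CS\varepsilon^{2^{k+1}}. \tag{18}
$$
The case $j=k-1$ follows from (17). To pass from $j+1$ to $j$, apply (16) with $r=2^{j+1}$ to each $i$ with $1\le d_i\le j$. Then $b^r=\varepsilon^{2^{k+j}}\le\varepsilon^{2^{k+1}}$, and (15) gives $|g_i|^{2r}\le C\mathcal E_{j+1}^{\,2^{j+2}}$. This proves (18).

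By (10), $|\hat v'-\hat v|\le C\mathcal E_1$. The case $j=1$ of (18) and the Cauchy–Schwarz inequality give
$$
\mathsf E\int_0^\tau|\hat v'-\hat v|^2dt\le CS\varepsilon^{2^k}.
$$
Finally, $|\hat v'-\hat v|$ is bounded, and (17) gives $\mathsf P(\tau<S)\le CS\varepsilon^{2^{k+1}}$. The interval $[\tau,S]$ therefore contributes at most $C(S\varepsilon^{2^k})^2\le CS\varepsilon^{2^k}$ to (13). This proves (4). ∎

### C. Proof of Theorem 3

Let $S\ge1$ be given by (7), and put
$$
\eta=S^{-1/2^n}=\max\big(T^{-1/2^n},\ \nu^{1/(2^n+1)}\big).
$$
Then $\nu S\le\eta$, with equality if $S<T$. Since $\mathcal M_\rho\subset\mathcal C$, it suffices to prove the upper bound over $\mathcal C$ and the lower bound over $\mathcal M_\rho$.

**Upper bound.** The drift of each channel is bounded, and its expected total variation on the window is at most $(Cc+\nu)S$. The sum over the channels of the $k$th powers of the drifts is $p_k(x(t))$. On the window, this is within $C\nu S$ of $p_k(x(T))$. Theorem 1 therefore gives $\mathsf E|\hat p-p(x(T))|\le C\eta$.

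On $\{x_1<\dots<x_n\}$, the map $p$ is injective by Newton's identities. Its Jacobian is nonsingular by the Vandermonde formula. Compactness then gives
$$
|x-y|\le C\,|p(x)-p(y)|,\qquad x,y\in\Theta. \tag{19}
$$
Since $|p(\hat x)-p(x(T))|\le2|\hat p-p(x(T))|$, the expected error is at most $C\eta$.

**Verification of (H$_n$).** Fix an interior point $x^0$ of $\Theta$, and let $\chi(z)=\prod_i(z-x_i^0)$. For small $|s|$, let $\xi(s)\in\Theta$ be the ordered roots of $\chi(z)=s$. This is a smooth curve with $\xi(0)=x^0$ and $\xi_i'(0)=1/\chi'(x_i^0)\ne0$. Set $u_a(s)=\Psi(a)\xi(s)$.

The argument uses the classical Cauchy modules and Artin's monomial basis; cf. [2]. Let $\chi_j=\chi[z_1,\dots,z_j]$ be the divided difference of $\chi$. It is a polynomial of total degree $n-j+1$, and it is monic of that degree in $z_j$. The polynomial $\chi_1=\chi(z_1)$ vanishes on $V_0$. For $j\ge2$, $\chi_j$ vanishes on every $V_s$, because $\chi$ takes the same value at all the distinct coordinates of a point of $V_s$.

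Given a polynomial $F$, divide it by $\chi_n$ in the variable $z_n$. Divide the remainder by $\chi_{n-1}$ in $z_{n-1}$, and continue down to $\chi_1$. No step raises the total degree or the degree in a variable already treated. The final remainder agrees with $F$ on $V_0$, and is a combination of the $n!$ monomials $z^\alpha$ with $\alpha_j\le n-j$.

These monomials thus span all functions on the $n!$ points of $V_0$, so they are linearly independent there. If $F$ vanishes on $V_0$, its final remainder is therefore zero. If also $\deg F<n$, the division by $\chi_1$ has zero quotient. Then $F$ belongs to the ideal generated by $\chi_2,\dots,\chi_n$, and so vanishes on $V_s$. This is (H$_n$).

**Lower bound.** Put $\varepsilon=\kappa\eta$ for a small constant $\kappa$. If $S=T$, take $s(t)\equiv\varepsilon$. If $S<T$, take $s(t)=\varepsilon\,(t-T+S)_+/S$, whose Lipschitz constant is $\kappa\nu$.

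For small $\kappa$, both $t\mapsto x^0$ and $t\mapsto\xi(s(t))$ are admissible target paths. Theorem 2 with $k=n$ gives $\mathrm{KL}(\mathsf P\|\mathsf P')\le C\kappa^{2^n}\le1/2$. At time $T$, the two paths are at distance at least $\varepsilon/C$. Inequality (5) completes the proof. ∎

### D. Proof of Theorem 4

**Markov association.** Translate all targets by $\kappa T^{-1/2}$, starting from an interior point of $\Theta$. Even if $A$ is revealed, the relative entropy is only $n\kappa^2/2$. The lower bound follows from (5).

For the upper bound, let $Y_0,Y_1,\dots$ be the unit-time increments of the first channel. Given the ticks of the clock, $Y_0$ is $\sum_i\ell_i\zeta_i$ plus an independent standard normal variable. Here the $\ell_i$ are the lengths of the pieces into which the ticks cut $[0,1]$, and the $\zeta_i$ are independent and uniform on $\{x_1,\dots,x_n\}$. Thus
$$
\mathsf EY_0^k=\frac1n\,\mathsf E\Big[\sum_i\ell_i^k\Big]\,p_k(x)+\big(\text{a known polynomial in }p_1(x),\dots,p_{k-1}(x)\big).
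$$
This triangular relation has a polynomial inverse. By (19), $x$ is a Lipschitz function of the first $n$ moments of $Y_0$.

The sequence $(Y_i)$ is stationary. Given a tick between their intervals, $Y_i$ and $Y_j$ are independent with unchanged laws. Hence $|\mathrm{Cov}(Y_i^k,Y_j^k)|\le Ce^{-c|i-j|}$. The empirical moments have expected error at most $CT^{-1/2}$, and so does the corresponding minimum distance estimator.

**Independent association, upper bound.** Divide $[0,T]$ into $J=\lceil T^{(n+2)/(n+1)}\rceil$ cells of length $\ell\asymp T^{-1/(n+1)}$. For a given cell and channel, let $Y$ be the increment divided by $\sqrt\ell$, and let $\bar f$ be the average drift.

Given $A$, these variables are independent, and $Y$ is normal with mean $\sqrt\ell\,\bar f$ and variance one. Let $\mathrm{He}_k$ be the monic Hermite polynomial. Then $\ell^{-k/2}\mathrm{He}_k(Y)$ has conditional mean $\bar f^k$ and conditional variance at most $C\ell^{-k}$.

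Sum this statistic over the channels and average it over the cells. Each cell without a jump has conditional mean $p_k(x)$, and the expected fraction of other cells is at most $c\ell$. For $k\le n$, the expected error is therefore at most
$$
C\ell+C(\ell^{1-n}/T)^{1/2}\le C\ell .
$$
The minimum distance step and (19) give the upper bound.

**Independent association, lower bound.** Use the curves $u_a$ of Appendix C and the matrix $B$ of Appendix B. Put
$$
\ell=T^{-1/(n+1)},\qquad q=\min(c,1)\,\ell/2,\qquad \varepsilon=\kappa\ell .
$$
Let $\pi$ be the mixture that gives weight $1-q$ to the identity and weight $q$ to the uniform law. Let $\pi'=B(\varepsilon)^{-1}B(0)\pi$. For small $\kappa$,
$$
\sum_a|\pi'_a-\pi_a|\le C\varepsilon\le q/K .
$$
So $\pi'$ is a probability vector, and both vectors give mass at least $1-q$ to the identity.

Take a grid of mesh $\ell$ with a uniformly random offset. Hold $A$ constant on each cell, with independent values. Draw these values from $\pi$ when the positions are $x^0$, and from $\pi'$ when they are $\xi(\varepsilon)$. A grid point is a jump with probability at most $2q\le c\ell$, so both processes belong to $\mathcal I$.

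Reveal the offset, and extend the observation to all of the at most $3T/\ell$ cells that meet $[0,T]$. This can only increase the relative entropy. The cells are independent, and the increment is sufficient on each. Divided by $\sqrt\ell$, it is a Gaussian mixture with identity covariance. The centers are $\sqrt\ell\,u_a(0)$ with weights $\pi_a$, or $\sqrt\ell\,u_a(\varepsilon)$ with weights $\pi'_a$.

Here $e=0$. By (10), the laws $\sum_a\pi_a\delta_{u_a(0)}$ and $\sum_a\pi'_a\delta_{u_a(\varepsilon)}$ have the same moments of degree less than $n$. Translate them so that their common mean is zero. Their moments then satisfy $\mu'_\alpha=\mu_\alpha$ for $|\alpha|<n$, and $|\mu'_\alpha-\mu_\alpha|\le C^{|\alpha|}\varepsilon$ in general.

Let $\varphi,\varphi'$ be the densities of the two mixtures with respect to the standard Gaussian measure $\mathsf G$. Jensen's inequality gives $\varphi\ge e^{-C}$. Bounding relative entropy by the chi-squared divergence, and expanding in Hermite polynomials, gives for each cell
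$$
\mathrm{KL}(\varphi'\|\varphi)\le e^{C}\int(\varphi'-\varphi)^2\,d\mathsf G
=e^{C}\sum_{|\alpha|\ge n}\frac{\ell^{|\alpha|}(\mu'_\alpha-\mu_\alpha)^2}{\alpha!}\le C\varepsilon^2\ell^n .
$$
The total is at most $CT\ell^{n-1}\varepsilon^2=C\kappa^2$. For small $\kappa$, (5) gives the lower bound. ∎
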